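# Adaptive Bernstein–von Mises for the error standard deviation with non-Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider fixed design nonparametric regression with errors of known shape and unknown standard deviation $\sigma$. For Gaussian errors, $\sqrt n$-consistent inference on $\sigma$ requires a regression function of smoothness at least $d/4$. We show that among error densities with finite moments the normal density is the only one with such a threshold. For every other density, one hierarchical prior gives credible intervals of length $O(n^{-1/2})$ with exact asymptotic coverage, on Hölder balls of all orders $\beta>0$ simultaneously. For regular densities the posterior is asymptotically normal with variance at most $\sigma^2/(nI_k)$, where $k=2\lceil d/(4\beta)\rceil$ and $I_k$ is a projected Fisher information. A matching lower bound shows that this constant is sharp for intervals that are valid on all Hölder balls.

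**AMS subject classifications:** Primary 62G20; secondary 62G08, 62G15, 62F15.

**Keywords and phrases:** Nonparametric regression, error variance, semiparametric Bernstein–von Mises, adaptation, projected scores.

## 1. Introduction

This paper is concerned with Bayesian inference on the noise level when the regression function may be very rough. The observations are

$$Y_i=f_0(x_i)+\sigma_0Z_i,\qquad i=1,\dots,n,$$

where $x_1,\dots,x_n$ are distinct, known points of $[0,1]^d$ and the $Z_i$ are independent, with a known density $p$ of mean zero and variance one. We give $f$ and $\sigma$ independent priors and study the marginal posterior of $\sigma$.

For normal $p$, De Jonge and Van Zanten (2013) proved a Bernstein–von Mises (BvM) theorem in which this posterior behaves as if $f_0$ were known. Their examples require $f_0$ to have smoothness $\beta>d/2$ for Gaussian process priors, and $\beta>d$ for an adaptive spline prior. Some such condition is necessary, because on a grid the minimax rate for $\sigma$ is $n^{-1/2}\vee n^{-2\beta/d}$ (Wang, Brown, Cai and Levine (2008), Cai, Levine and Wang (2009)). Random designs allow better rates, but the parametric rate is still lost below $d/4$; see Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026).

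We ask how much of this is due to the normality of the errors. If $p$ is another density, how smooth must $f_0$ be for a BvM theorem to hold, must this smoothness be known, and what is the limiting variance?

We find that any positive smoothness suffices and that it need not be known. Let $I_k$ be the Fisher information for scale that remains after projecting out $p'/p,\dots,p^{(k)}/p$, and for $0<\beta\le1$ put

$$k(\beta)=2\Big\lceil\frac{d}{4\beta}\Big\rceil. \tag{1.1}$$

We construct a prior, not depending on $\beta$, under which the posterior of $\sqrt n(\sigma-\sigma_0)$ is asymptotically normal and correctly calibrated, with variance at most $\sigma_0^2/I_{k(\beta)}$. This holds uniformly over designs and over each Hölder ball of order $\beta$ (Theorem 2.2). Intervals that are valid on all Hölder balls cannot guarantee a shorter length (Theorem 2.3). Lack of smoothness thus affects only the constant, which changes at $\beta=d/4,d/8,d/12,\dots$. The Gaussian threshold $d/4$ is the degenerate case $I_2=0$. Adaptation costs no logarithmic factor, in contrast with quadratic functionals at low smoothness (Efromovich and Low (1996)).

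Projections on the basis of Bhattacharyya (1946) were used to remove nuisance parameters by Small and McLeish (1989) and Waterman and Lindsay (1996). Mackey, Syrgkanis and Zadik (2018) observed, in the partially linear model, that higher-order orthogonality is available precisely for non-Gaussian noise. The closest works are Jin, Mackey and Syrgkanis (2025), who show that high residual cumulants are insensitive to errors in the regression function, and Bonhomme, Jochmans and Weidner (2026), who construct orthogonal estimating equations of any prescribed order. For *known* $\beta$, a $\sqrt n$-consistent estimator of $\sigma$ can be derived from these ideas. The last paper leaves the selection of the order, and its effect on inference, as an open question. In our model we let the posterior select the order, prove that inference remains valid, and determine the exact cost.

Our prior uses moment expansions of mixtures, as in Chesher (1991), Marriott (2002) and Evdokimov and Zeleneev (2023). That a hyperprior on the law of the means can remove the bias of a variance posterior was shown in a Gaussian sequence model by Finocchio and Schmidt-Hieber (2020). The lower bound refines the moment matching method of Wang et al. (2008).

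Section 2 describes the prior and states the results. In Section 3 we compute the constants for two error laws. Sections 4 and 5 contain the proofs.

## 2. General result

Throughout, $p$ has finite moments of all orders. For $0<\beta\le1$, let $\mathcal C(\beta,L)$ be the set of functions on $[0,1]^d$ with $\|f\|_\infty\le L$ and $|f(x)-f(y)|\le L|x-y|_\infty^\beta$. The prior on $\sigma$ has a positive, continuous density $\pi$ on an interval $[\underline\sigma,\overline\sigma]\subset(0,\infty)$. A statement holds *uniformly on* $\mathcal C(\beta,L)$ if it is uniform over $f_0$ in this ball, over all designs, and over $\sigma_0$ in compact subsets of $(\underline\sigma,\overline\sigma)$. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$.

We use two classical facts (see Lukacs (1970)). By Marcinkiewicz's theorem, a characteristic function that is the exponential of a polynomial belongs to a normal law. By Cramér's theorem, independent variables with a normal sum are normal.

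### 2.1. Prelude: information beyond the first $k$ moments

Define

$$s(z)=-1-z\frac{p'(z)}{p(z)},\qquad g_j(z)=(-1)^j\frac{p^{(j)}(z)}{p(z)}.$$

For the results with exact constants we need the following condition.

**(P)** The density $p$ is positive and infinitely differentiable, $s\in L^2(p)$, and for every $j\ge1$ the integral $\int p^{(j)}(z-x)^2/p(z)\,dz$ is bounded for $x$ in a neighborhood of $0$.

It holds for instance for the logistic and Gumbel densities and for finite normal mixtures. Under (P) every $p^{(j)}$ is integrable against polynomials, so integration by parts gives $\mathbb Es(Z_1)=0$ and $\mathbb E(Fg_j)(Z_1)=\mathbb EF^{(j)}(Z_1)$ for polynomials $F$.

The function $s$ is the score for scale. To see the role of the $g_j$, think of the local fluctuations of $f_0$ as a small random shift with moments $\mu_j$. It changes $p$ into approximately $p\,(1+\sum_j\mu_jg_j/j!)$, so each moment that is not $o(n^{-1/2})$ acts as a nuisance parameter with score $g_j$. For $k\geq1$, let $s_k$ be $s$ minus its projection in $L^2(p)$ on the span of $g_1,\dots,g_k$, and set

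$$I_k=\mathbb Es_k^2(Z_1),\qquad \Delta_{n,k}=\frac{\sigma_0}{I_k\sqrt n}\sum_{i=1}^ns_k(Z_i). \tag{2.1}$$

The sequence $I_k$ is nonincreasing.

**Lemma 2.1.** *Assume (P). If $p$ is normal, then $I_2=0$. Otherwise $I_k>0$ for all $k$.*

*Proof.* For the normal density $s=g_2$. If $s=\sum_{j\le k}c_jg_j$, then multiplying by $p$ and taking Fourier transforms gives $t\hat p'(t)=\hat p(t)\sum_jc_j(it)^j$. Hence $\hat p(t)=\exp(\sum_jc_j(it)^j/j)$, and $p$ is normal by Marcinkiewicz's theorem. □

### 2.2. The prior

The prior has three tuning constants: an even integer $K$, a block size $m\ge2$ and a scale $h>0$. Only the values of $f$ at the design points need to be specified.

Divide $[0,1]^d$ into $\lceil(n/\log n)^{1/d}\rceil^d$ equal cubes. In each cube group the design points into blocks of size $m$, leaving fewer than $m$ points over. The number $N$ of blocks satisfies $mN/n\to1$. Write $Y_b,Z_b,f_b\in\mathbb R^m$ for the responses, errors and function values in block $b$. Let $r=m-1$, and let $A$ be an $m\times r$ matrix with orthonormal columns orthogonal to $\mathbf 1=(1,\dots,1)^T$.

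Let $\nu$ be the density of $r$ independent logistic variables with scale $h$. Then

$$\nu(u)\asymp e^{-|u|_1/h},\qquad |\partial^a\nu|\le C_a\nu\quad\text{for every multi-index }a. \tag{2.2}$$

For a vector $\mu=(\mu_a:1\le|a|\le K)$ define

$$\nu_\mu=\nu+\sum_a\frac{\mu_a}{a!}(-\partial)^a\nu,\qquad T_k(\mu)=\sum_{l=1}^r\mu_{ke_l},$$

where $e_l$ are the unit multi-indices. Let $\mathcal M_k$ be the set of $\mu$ with $|\mu_a|\le1/\log n$ for $|a|\le k$ and $\mu_a=0$ for $|a|>k$. Its dimension is denoted by $D_k$. For large $n$ and $\mu\in\mathcal M_K$, the function $\nu_\mu$ is a probability density between $\nu/2$ and $2\nu$.

Before seeing the data we draw independent auxiliary variables $\eta_1,\dots,\eta_N$ with density $\nu$, and $\zeta$ uniform on $[0,1]$. These are then held fixed, and the prior on $f$ is as follows.

1. Choose an order $k\in\{2,4,\dots,K\}$ and $\mu\in\mathcal M_k$ from the joint law proportional to
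$$(\log n)^{\zeta k}\,e^{-\gamma_n|T_k(\mu)|}\,d\mu,\qquad \gamma_n=\frac{\sqrt n}{\log n}, \tag{2.3}$$
where $d\mu$ is Lebesgue measure on $\mathcal M_k$.
2. Draw $\xi_1,\dots,\xi_N$ independently from $\nu_\mu$ and put $f_b=c_b\mathbf 1+A(\xi_b-\eta_b)$.
3. Give the levels $c_b$, and the values of $f$ at the leftover points, flat priors.

The posterior is proper. The flat priors can also be replaced by uniform priors on sufficiently long intervals (Section 4.4). From now on $\mathbb P_0$ is the joint law of the data and the auxiliary variables.

Centering at the $\eta_b$ makes the value $\mu=0$, which corresponds to a constant $f_0$, an interior point of the parameter set. The variable $\zeta$ only breaks ties between orders. The exponential factor in (2.3) is responsible for adaptation. It admits an even order $k$ only if the $k$th moment of the fluctuations of $f_0$ is $O(n^{-1/2}\log^2n)$. The fluctuations are polynomially small, so all higher moments are then $o(n^{-1/2})$, and neglecting them causes no bias.

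### 2.3. Adaptive Bernstein–von Mises

**Theorem 2.2.** *Suppose that $p$ satisfies (P) and is not normal. There are tuning sequences $K_n,m_n,h_n$ such that for every $\beta\in(0,1]$ and $L>0$ the following holds uniformly on $\mathcal C(\beta,L)$. The posterior of the order concentrates on a value $k_n$ that is independent of $Z_1,\dots,Z_n$ and satisfies $k_n\le k(\beta)$ for large $n$. Moreover,*

$$\sup_B\Big|\Pi\big(\sqrt n(\sigma-\sigma_0)\in B\,\big|\,Y\big)-N\Big(\Delta_{n,k_n},\frac{\sigma_0^2}{I_{k_n}}\Big)(B)\Big|\xrightarrow{\mathbb P_0}0,$$

*where $B$ ranges over the Borel sets, and $\sqrt{I_{k_n}}\,\Delta_{n,k_n}/\sigma_0\Rightarrow N(0,1)$.*

Fix $\alpha\in(0,1)$ and let $z_{\alpha/2}$ be the upper $\alpha/2$-quantile of the standard normal law. For a given sequence of designs, call possibly randomized intervals $[l_n,u_n]$ *honest* if

$$\limsup_n\ \sup\mathbb P_0(\sigma_0<l_n)\le\frac\alpha2,\qquad \limsup_n\ \sup\mathbb P_0(\sigma_0>u_n)\le\frac\alpha2,$$

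whenever the suprema are over $f_0$ in a ball $\mathcal C(\beta,L)$ and $\sigma_0$ in a compact subset of $(\underline\sigma,\overline\sigma)$. By Theorem 2.2 the equal-tailed credible intervals are honest, and both error probabilities tend to $\alpha/2$. Uniformly on $\mathcal C(\beta,L)$ they satisfy

$$\sqrt n(u_n-l_n)\le\frac{2z_{\alpha/2}\,\sigma_0}{\sqrt{I_{k(\beta)}}}+o_{\mathbb P_0}(1). \tag{2.4}$$

The next theorem shows that the constant in (2.4) cannot be lowered. Call a sequence of designs *spread out* if all but $o(n)$ points are at distance at least $n^{-1/d}/\log n$ from every other point. Regular grids have this property. So do, in probability, samples from a bounded density.

**Theorem 2.3.** *Assume (P), let the designs be spread out, and let $[l_n,u_n]$ be any honest intervals. Fix $\beta\in(0,1]$, $L>0$ and $\sigma_0\in(\underline\sigma,\overline\sigma)$. If $R<\infty$ is such that*

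$$\inf_{f_0\in\mathcal C(\beta,L)}\mathbb P_0\big(\sqrt n(u_n-l_n)\le R\big)\to1,$$

*then $R\sqrt{I_{k(\beta)}}\ge2z_{\alpha/2}\,\sigma_0$.*

If only the rate is of interest, no smoothness of $p$ is needed. The following characterization covers, for example, Laplace and uniform errors.

**Theorem 2.4.** *Let $p$ be any non-normal density with finite moments. For $m=2$, $h=1$ and a suitable sequence $K_n\to\infty$, the equal-tailed credible intervals are honest and have length $O_{\mathbb P_0}(n^{-1/2})$, uniformly on every ball $\mathcal C(\beta,L)$. If $p$ is normal and the designs are spread out, no honest intervals have length $O_{\mathbb P_0}(n^{-1/2})$, even at $f_0=0$.*

We add three remarks.

First, part of the constant in (2.4) is the price of not knowing $\beta$. If one fixes an order $K=k\ge1$, not necessarily even, and gives $\mu$ the uniform prior, then Lemmas 4.1 and 4.3 below yield the limit $N(\Delta_{n,k},\sigma_0^2/I_k)$ for $\beta>d/(2k+2)$. For known $\beta$ the order $\max(1,\lfloor d/(2\beta)\rfloor)$ therefore suffices.

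Second, knowledge of the shape of $p$ matters. If $p$ is completely unknown, independent fluctuations of $f_0$ at the grid points can be absorbed into the error law.

Third, the prior is built for inference on $\sigma$. We do not claim that it estimates $f_0$ at the optimal rate.

## 3. Specific error distributions

An affine transformation of $Z_1$ rescales the $g_j$ and adds a multiple of $g_1$ to $s$. It leaves $I_k$ unchanged, so we may use the customary forms of the densities.

### 3.1. Logistic errors

Let $Z$ be standard logistic, so that $U=\tanh(Z/2)$ is uniform on $[-1,1]$. Then $s=ZU-1$, and $g_j$ is a centered polynomial in $U$ of exact degree $j$. Hence $g_1,\dots,g_k$ span the same space as the Legendre polynomials $P_1(U),\dots,P_k(U)$.

Legendre's equation and an integration by parts give $\mathbb EZP_j(U)=2/(j(j+1))$ for odd $j$. By the three-term recurrence, $\mathbb EsP_j(U)=2/((j-1)(j+2))$ for even $j\ge2$. For odd $j$ this expectation vanishes by symmetry. Since $\mathbb EP_j^2(U)=1/(2j+1)$, Parseval's identity gives

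$$I_k=\sum_{j>k,\ j\text{ even}}\frac{4(2j+1)}{(j-1)^2(j+2)^2}\sim\frac2{k^2}.$$

Here $I_1=(\pi^2+3)/9$ is the information when $f_0$ is known. The table compares the length (2.4) with the optimal length in that case.

| Smoothness | $k(\beta)$ | $I_{k(\beta)}$ | Ratio of lengths |
|---|---|---|---|
| $\beta\ge d/4$ | 2 | 0.1800 | 2.82 |
| $d/8\le\beta<d/4$ | 4 | 0.0688 | 4.56 |
| $d/12\le\beta<d/8$ | 6 | 0.0363 | 6.27 |

### 3.2. Gumbel errors

Now let $X=e^{-Z}$ be standard exponential. Then $s=(X-1)\log X-1$, and $g_j$ is a centered polynomial in $X$ of exact degree $j$. The orthonormal Laguerre polynomials satisfy $\mathbb EL_j(X)\log X=-1/j$ and

$$(x-1)L_j=2jL_j-(j+1)L_{j+1}-jL_{j-1}.$$

It follows that $\mathbb EsL_j(X)=1/(j-1)$ for $j\ge2$, and so

$$I_k=\sum_{j\ge k}\frac1{j^2}\sim\frac1k.$$

As $\beta\to0$, the constant in (2.4) grows like $\beta^{-1/2}$ for Gumbel errors and like $\beta^{-1}$ for logistic errors.

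## 4. Proof of the Bernstein–von Mises theorems

In Sections 4.1 and 4.2 the constants $K,m,h$ are fixed, $p$ is not normal, and (P) is not used. All estimates there are uniform on $\mathcal C(\beta,L)$.

### 4.1. Expansion of the likelihood

Put $U_b=A^TY_b+\eta_b$ and $\vartheta=(\sigma,\mu)\in\Theta=[\underline\sigma,\overline\sigma]\times\mathcal M_K$. After integrating out the levels, the leftover values and the $\xi_b$, the likelihood is proportional to $\prod_bq_\vartheta(U_b)$, where

$$q_\vartheta(u)=\mathbb E\,\nu_\mu(u-\sigma W)$$

and $W$ is distributed as $A^TZ_b$. Under $\mathbb P_0$ we have $U_b=V_b+\delta_b$, with

$$V_b=\sigma_0A^TZ_b+\eta_b,\qquad \delta_b=A^Tf_{0,b},\qquad |\delta_b|\le\rho_n:=C\Big(\frac{\log n}n\Big)^{\beta/d}.$$

The $V_b$ are independent with density $q_{\vartheta_0}$, where $\vartheta_0=(\sigma_0,0)$. Define

$$\mu_{n,a}=\frac1N\sum_b\delta_b^a,\qquad \vartheta_n=(\sigma_0,\mu_n),\qquad \Lambda_n(\vartheta)=\sum_b\log\frac{q_\vartheta}{q_{\vartheta_n}}(U_b).$$

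Let $\ell_\vartheta=\log q_\vartheta$, let $J$ be the Fisher information matrix at $\vartheta_0$, and put $G_n=N^{-1/2}\sum_b\dot\ell_{\vartheta_0}(V_b)$.

**Lemma 4.1.** *Let $(K+1)\beta>d/2$. The eigenvalues of $J$ are bounded away from $0$ and $\infty$. Uniformly for $t$ in compact sets,*

$$\Lambda_n(\vartheta_n+t/\sqrt N)=t^TG_n-\tfrac12t^TJt+o_{\mathbb P_0}(1). \tag{4.1}$$

*There are $c>0$ and $R_n=O_{\mathbb P_0}(1)$ such that, with probability tending to one,*

$$\Lambda_n(\vartheta)\le R_n-cN|\vartheta-\vartheta_n|^2\quad\text{for all }\vartheta\in\Theta. \tag{4.2}$$

*Proof.* We first find an envelope. By (2.2) we have $q_\vartheta(u)\gtrsim e^{-|u|_1/h}$, and the derivatives of $q_\vartheta(u)$ of order at most three in $(\vartheta,u)$ are bounded by a multiple of

$$\mathbb E(1+|W|)^3\nu(u-\sigma W).$$

The event $|W|_1\le2|u|_1/\underline\sigma$ contributes at most $C(1+|u|)^3q_\vartheta(u)$. On its complement $|u-\sigma W|_1\ge|u|_1$, so the complement contributes at most $Ce^{-|u|_1/h}\lesssim q_\vartheta(u)$. Hence $\ell_\vartheta(u)$ and its derivatives of order at most three in $(\vartheta,u)$ are bounded by a fixed polynomial in $|u|$. All moments of the $U_b$ and $V_b$ are bounded. Derivatives of $\nu$ integrate to zero, so the usual score and information identities hold.

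Next we show that $J$ is nonsingular. Let $\varphi$ be the characteristic function of $W$. The characteristic function of $\nu$ has no zeros, so a linear relation between the scores gives

$$c_0\,t^T(\nabla\varphi)(\sigma_0t)+Q(t)\varphi(\sigma_0t)=0,$$

with $Q$ a polynomial and $Q(0)=0$. If $c_0=0$, then $Q=0$ and the relation is trivial. If $c_0\ne0$, then on every line through the origin $\varphi$ is the exponential of a polynomial. The difference of two errors is then normal by Marcinkiewicz's theorem, and $p$ is normal by Cramér's theorem, a contradiction. The eigenvalue bounds follow because $J$ is continuous in $\sigma_0$.

We now turn to the score. The average density of the $U_b$ is $\bar q=N^{-1}\sum_bq_{\vartheta_0}(\cdot-\delta_b)$. Taylor's formula of order $K$ and (2.2) give

$$|\bar q-q_{\vartheta_n}|\le C\rho_n^{K+1}q_{\vartheta_0}.$$

Since $\int\dot\ell_{\vartheta_n}q_{\vartheta_n}=0$, the mean of $N^{-1/2}\dot\Lambda_n(\vartheta_n)-G_n$ is $O(\sqrt N\rho_n^{K+1})=o(1)$. By the envelope its variance is $O(\rho_n^2)$, so it tends to zero in probability. Similarly $-N^{-1}\ddot\Lambda_n(\vartheta_n)=J+o_{\mathbb P_0}(1)$. With probability tending to one, the third derivatives of $N^{-1}\Lambda_n$ are bounded on $\Theta$ by a constant. A Taylor expansion now gives (4.1). It also gives (4.2) on the set $|\sigma-\sigma_0|\le\varepsilon$, for a small fixed $\varepsilon$, because $\mathcal M_K$ shrinks to $\{0\}$.

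Finally, by the envelope and the uniform law of large numbers,

$$\sup_{\vartheta\in\Theta}\big|N^{-1}\Lambda_n(\vartheta)+\mathrm{KL}(q_{\sigma_0,0},q_{\sigma,0})\big|\xrightarrow{\mathbb P_0}0.$$

The Kullback–Leibler divergence is continuous in $(\sigma_0,\sigma)$. It is positive for $\sigma\ne\sigma_0$, since the covariance matrices differ. So with probability tending to one $\Lambda_n\le-c'N$ on $|\sigma-\sigma_0|\ge\varepsilon$. As $\Theta$ is bounded, this completes the proof of (4.2). □

### 4.2. Selection of the order

Let $\psi_k$ be the efficient score for $\sigma$ at $\vartheta_0$ in the model of order $k$. That is, $\psi_k$ is the score for $\sigma$ minus its projection on the scores for the $\mu_a$ with $|a|\le k$. Put

$$v_k=\frac{n}{N\|\psi_k(V_1)\|^2},\qquad \tilde\Delta_{n,k}=\frac{v_k}{\sqrt n}\sum_b\psi_k(V_b).$$

Let $k_n$ be the smallest maximizer over $k\in\{2,4,\dots,K\}$ of

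$$\omega_k=\zeta k\log\log n-\gamma_nT_k(\mu_n)-\tfrac12D_k\log N.$$

It is random only through $\zeta$.

**Lemma 4.2.** *Let $k(\beta)\le K$. Then $k_n\le k(\beta)$ for large $n$, and $\Pi(k=k_n\,|\,Y)\to1$ in probability. The total variation distance between the posterior of $\sqrt n(\sigma-\sigma_0)$ and $N(\tilde\Delta_{n,k_n},v_{k_n})$ tends to zero in probability.*

*Proof.* For even $k$,

$$T_k(\mu_n)=\frac1N\sum_b\sum_{l=1}^r\delta_{b,l}^k\ge\frac1N\sum_b|\delta_b|_\infty^k\ge0.$$

Write $\bar k=k(\beta)$. Since $\bar k\beta/d\ge1/2$, we have $\gamma_nT_{\bar k}(\mu_n)\lesssim\gamma_n(\log n/n)^{1/2}\to0$. For $k>\bar k$ it follows that

$$\omega_k-\omega_{\bar k}\le K\log\log n+o(1)-\tfrac12\log N<0.$$

Thus $k_n\le\bar k$. The inequality $\omega_{k_n}\ge\omega_{\bar k}$ also gives $\gamma_nT_{k_n}(\mu_n)\lesssim\log n$. Consequently, for $|a|>k_n$,

$$|\mu_{n,a}|\le\rho_nT_{k_n}(\mu_n)\lesssim\frac{\rho_n\log^2n}{\sqrt n}=o(n^{-1/2}). \tag{4.3}$$

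For $k\ne k'$, the difference $\omega_k-\omega_{k'}$ is uniformly distributed on an interval of length at least $2\log\log n$. Therefore

$$\omega_{k_n}-\max_{k\ne k_n}\omega_k\xrightarrow{\mathbb P_0}\infty. \tag{4.4}$$

The unnormalized posterior on the model of order $k$ is

$$(\log n)^{\zeta k}\,e^{\Lambda_n(\vartheta)-\gamma_n|T_k(\mu)|}\,\pi(\sigma)\,d\sigma\,d\mu.$$

Let $\vartheta_n^k$ be $\vartheta_n$ with the coordinates $|a|>k$ set to zero. Substitute $\vartheta=\vartheta_n^k+t/\sqrt N$ with $t\in\mathbb R^{1+D_k}$. Then $\gamma_n|T_k(\mu)|$ differs from $\gamma_nT_k(\mu_n)$ by at most $C|t|/\log n$. The measure becomes

$$N^{-1/2}e^{\omega_k}F_{n,k}(t)\,dt,\qquad F_{n,k}(t)=\pi(\sigma)\,e^{\Lambda_n(\vartheta)+O(|t|/\log n)}\,1_{\Theta}(\vartheta).$$

Since $N|\vartheta-\vartheta_n|^2\ge|t|^2$, the bound (4.2) shows that, with probability tending to one,

$$F_{n,k}(t)\le Ce^{R_n-c|t|^2/2}\quad\text{for all }k\text{ and }t. \tag{4.5}$$

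For $k=k_n$, (4.3) gives $\sqrt N(\vartheta_n^k-\vartheta_n)\to0$. The range of $t$ eventually contains every compact set, because $|\mu_{n,a}|\le\rho_n=o(1/\log n)$. Let $G_n^k$ and $J^k$ be the parts of $G_n$ and $J$ that belong to the model of order $k$. By (4.1) and (4.5),

$$\int\Big|F_{n,k}(t)-\pi(\sigma_0)\,e^{t^TG_n^k-t^TJ^kt/2}\Big|\,dt\xrightarrow{\mathbb P_0}0\qquad\text{for }k=k_n.$$

The Gaussian function in this display has integral bounded away from zero. By (4.4) and (4.5), the other orders therefore have negligible posterior mass, and the posterior of $t$ is asymptotically $N((J^k)^{-1}G_n^k,(J^k)^{-1})$. By the formula for a partitioned inverse, its first coordinate multiplied by $\sqrt{n/N}$ has the law $N(\tilde\Delta_{n,k},v_k)$. □

### 4.3. The information in a block

We now show that little information is lost through the block levels and the auxiliary variables. In this subsection $Z=(Z_1,\dots,Z_m)$ is a single block, with density $P(z)=\prod_ip(z_i)$. We write $V=\sigma_0A^TZ+\eta$, $S=\sum_is(Z_i)$ and $S_k=\sum_is_k(Z_i)$.

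**Lemma 4.3.** *Assume (P). For every $K$ and $\varepsilon>0$ there are $m$ and $h$ such that*

$$\|\sigma_0\psi_k(V)-S_k\|^2\le\varepsilon m\quad\text{for all }1\le k\le K\text{ and }\sigma_0\in[\underline\sigma,\overline\sigma].$$

*Proof.* Fix $k$. Let $\mathsf E_h$ and $\mathsf E_0$ denote conditional expectation given $V$ and given $A^TZ$, respectively. For a polynomial $Q$ on $\mathbb R^m$ put $G_Q=(Q(-\nabla)P/P)(Z)$. Let $\mathcal G$ be the space of those $G_Q$ for which $Q$ has degree at most $k$, vanishes at $0$, and depends on $x$ only through $A^Tx$.

Integration by parts shows that $\sigma_0$ times the score for $\sigma$ is $\mathsf E_hS$, and that the scores for the $\mu_a$, $|a|\le k$, span $\mathsf E_h\mathcal G$. Thus $\sigma_0\psi_k(V)$ is the residual of $\mathsf E_hS$ after projection on $\mathsf E_h\mathcal G$.

*Step 1: for $G\in\mathcal G$ we have $\|G\|\le C\|\mathsf E_0G\|$, with $C$ independent of $m$.* The map $F\mapsto\mathbb EF(Z+\cdot)$ is a bijection of the polynomials and commutes with translations. Let $H_j$ be the univariate (Appell) polynomial with $\mathbb EH_j(Z_1+x)=x^j$. With $g_0=1$, it satisfies $\mathbb E(H_jg_l)(Z_1)=j!\,1_{j=l}$.

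Write $G=G_Q$ with $Q=\sum_ac_ax^a$, and compare

$$G=\sum_ac_a\prod_ig_{a_i}(Z_i)\qquad\text{with}\qquad F(Z)=\sum_ac_a\prod_iH_{a_i}(Z_i).$$

Since $\mathbb EF(Z+\cdot)=Q$ is invariant under translations along $\mathbf 1$, so is $F$. Hence $F(Z)$ is a function of $A^TZ$, and

$$\langle F(Z),\mathsf E_0G\rangle=\langle F(Z),G\rangle=\sum_aa!\,c_a^2\ge|c|^2.$$

In each of the two sums, terms whose multi-indices have different supports are orthogonal, and at most $k^k$ multi-indices share a support. So $\|F(Z)\|$ and $\|G\|$ are at most $C'|c|$, with $C'$ depending only on $k$ and $p$. Cauchy–Schwarz now gives the claim.

*Step 2: $\|\mathsf E_0S_k-S_k\|=o(\sqrt m)$.* The function $s_k$ is orthogonal to $1$ and $g_1$. For $\delta>0$ we can therefore choose a smooth, compactly supported $\phi$ within distance $\delta$ of $s_k$ in $L^2(p)$, with $\mathbb E\phi(Z_1)=0$ and $\mathbb E\phi'(Z_1)=\mathbb E(\phi g_1)(Z_1)=0$. With $\bar Z$ the block average,

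$$\Big|\sum_i\phi(Z_i-\bar Z)-\sum_i\phi(Z_i)\Big|\le|\bar Z|\,\Big|\sum_i\phi'(Z_i)\Big|+\|\phi''\|_\infty\,m\bar Z^2.$$

The right side is bounded in $L^2$, uniformly in $m$, and the first sum on the left is a function of $A^TZ$. Hence $\|\mathsf E_0S_k-S_k\|\le\delta\sqrt m+C_\delta$.

*Step 3: the case $h=0$.* We have $S-S_k=G_Q$ for a polynomial $Q$ of degree at most $k$ with $Q(0)=0$. Write

$$Q(x)=Q(AA^Tx)+(\mathbf 1^Tx)\,Q_1(x),$$

with $Q_1$ a polynomial. The second term produces a derivative in the direction $\mathbf 1$, which integrates to zero along almost every line in that direction. It is thus annihilated by $\mathsf E_0$, and $\mathsf E_0(S-S_k)\in\mathsf E_0\mathcal G$. So $\mathsf E_0S$ and $\mathsf E_0S_k$ have the same residual after projection on $\mathsf E_0\mathcal G$.

Since $s_k$ is orthogonal to $g_0,\dots,g_k$, the variable $S_k$ is orthogonal to $\mathcal G$. For $G\in\mathcal G$, Step 1 then gives

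$$|\langle\mathsf E_0S_k,\mathsf E_0G\rangle|=|\langle\mathsf E_0S_k-S_k,G\rangle|\le C\,\|\mathsf E_0S_k-S_k\|\,\|\mathsf E_0G\|.$$

By Step 2, the projection of $\mathsf E_0S_k$ has norm $o(\sqrt m)$, and the residual is within $o(\sqrt m)$ of $S_k$.

*Step 4: small $h$.* Fix $m$ so large that the error in Step 3 is at most $\sqrt{\varepsilon m}/2$ for all $k\le K$. For a square integrable function $X$ of $Z$ we have $\mathsf E_hX=\mathsf E_h\mathsf E_0X$. Approximating $\mathsf E_0X$ by a bounded Lipschitz function of $A^TZ$ shows that $\mathsf E_hX\to\mathsf E_0X$ in $L^2$ as $h/\sigma_0\to0$. The space $\mathcal G$ is finite-dimensional, and $\mathsf E_0$ is injective on it by Step 1. The residuals therefore converge as well, and we may take $h$ small enough. □

### 4.4. Completion of the proofs

*Proof of Theorem 2.2.* At stage $j=1,2,\dots$ take $K=2j$, and take $m,h$ from Lemma 4.3 with $\varepsilon=1/j$. Consider the finitely many balls $\mathcal C(d/(2k),j)$ with $k$ even and $d/2\le k\le2j$. Choose increasing integers $n_j$ such that for $n\ge n_j$ and all designs:

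- the prior of stage $j$ is defined, and $mN\ge(1-1/j)n$;
- the conclusions of Lemma 4.2 hold with expected errors at most $1/j$, on these balls and for $\sigma_0\in[\underline\sigma+1/j,\overline\sigma-1/j]$.

Use the tuning of stage $j$ for $n_j\le n<n_{j+1}$.

Given $\beta$ and $L$, put $\beta'=d/(2k(\beta))$. Then $\beta'\le\beta$, $k(\beta')=k(\beta)$, and $\mathcal C(\beta,L)\subset\mathcal C(\beta',j)$ for $j\ge L$. So the conclusions of Lemma 4.2 hold for our sequence of priors, uniformly on $\mathcal C(\beta,L)$.

For each of the finitely many $k\le k(\beta)$, Lemma 4.3 and the independence of the blocks give

$$v_k\to\frac{\sigma_0^2}{I_k},\qquad \frac1{\sqrt n}\Big\|\sigma_0\sum_b\psi_k(V_b)-\sum_{i=1}^ns_k(Z_i)\Big\|\to0.$$

As $I_k>0$ by Lemma 2.1, the laws $N(\tilde\Delta_{n,k},v_k)$ and $N(\Delta_{n,k},\sigma_0^2/I_k)$ merge in total variation, in probability. The last assertion follows from the central limit theorem, applied conditionally on $\zeta$. □

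*Proof of the first part of Theorem 2.4.* Make the same diagonal choice of $K_n$, keeping $m=2$ and $h=1$. The function $\psi_k$ does not depend on $K$. By Lemma 4.1, for each fixed $k$ the variance $v_k$ is bounded away from $0$ and $\infty$. By the polynomial envelope and Lyapunov's theorem, $\tilde\Delta_{n,k}/\sqrt{v_k}\Rightarrow N(0,1)$ uniformly. Since $k_n\le k(\beta)$ is independent of the $V_b$, the claim follows from Lemma 4.2. □

To obtain proper priors, restrict the flat components to $[-B_n,B_n]$. This conditions the posterior on an event whose posterior probability increases to one as $B_n\to\infty$, for fixed $n$. For fixed $n$ there are finitely many block structures, and the laws of $Y$ with $\|f_0\|_\infty\le n$ and $\sigma_0\in[\underline\sigma,\overline\sigma]$ form a compact set in total variation. So $B_n$ can be chosen such that the expected posterior probability of the event is at least $1-1/n$ for all these laws. The conclusions are then unaffected.

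## 5. Proof of the lower bound

We construct two mixtures of regression models with different values of $\sigma$. The first lives on $\mathcal C(\beta,L)$. The second adds rare, larger spikes, which move the moments of orders $k-1$ and $k$ and which belong to a Hölder ball of smaller order.

*Proof of Theorem 2.3.* Let $k=k(\beta)$, so that $(k-2)\beta/d<1/2$. Choose real numbers $c_1,\dots,c_k$ with $c_k\ne0$, and choose $t$ with $|t|>R/\sigma_0$ and $tc_k<0$. Put

$$g=t\Big(s-\sum_{j=1}^kc_jg_j\Big),\qquad w_0=0,\qquad w_j=-j!\,tc_j\quad(1\le j\le k).$$

Note that $w_k>0$.

*The mixing laws.* Let $r_n=n^{-1/d}/(2\log n)$, $\rho=Lr_n^\beta/(2\sigma_0)$ and $\tau=n^{-\varepsilon}$. Here $\varepsilon>0$ is so small that

$$\rho\,\tau^{-2}\to0,\qquad n^{-1/2}\tau^{-2}\rho^{2-k}\to0. \tag{5.1}$$

Let $\lambda_0$ be uniform on the points $j\rho/k$, $j=0,\dots,k-2$. Let $\kappa$ put masses

$$\frac{w_k\pm\tau w_{k-1}}{2\sqrt n\,\tau^k}\quad\text{at the points }\pm\tau.$$

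These masses are positive for large $n$. Because $k$ is even, the moments of $\kappa$ of orders $k-1$ and $k$ are $w_{k-1}/\sqrt n$ and $w_k/\sqrt n$. Its absolute moment of order $j$ is $O(n^{-1/2}\tau^{j-k})$.

Let $\chi$ be the signed measure on the support of $\lambda_0$ determined by

$$\int x^j\,d(\kappa+\chi)=\frac{w_j}{\sqrt n},\qquad 0\le j\le k-2.$$

Inverting a fixed Vandermonde matrix bounds its total variation by a multiple of

$$\max_{j\le k-2}n^{-1/2}\tau^{j-k}\rho^{-j}=n^{-1/2}\tau^{-2}\rho^{2-k}.$$

By (5.1) this tends to zero, and $\int|x|^{k-1}d|\chi|=o(n^{-1/2})$. Hence $\lambda_1=\lambda_0+\kappa+\chi$ is a probability measure for large $n$, and

$$\sqrt n\int x^j\,d(\lambda_1-\lambda_0)\to w_j\quad(j\le k),\qquad \sqrt n\int|x|^{k+1}\,d|\lambda_1-\lambda_0|\to0. \tag{5.2}$$

*The regression functions.* Call a design point isolated if it is at distance at least $2r_n$ from all others. Put

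$$f(x)=\sigma_0\sum_{x_i\text{ isolated}}\xi_i\,\big(1-|x-x_i|_\infty/r_n\big)_+ .$$

Under $\mathbb Q_0$, let the $\xi_i$ be independent with law $\lambda_0$ and let $\sigma=\sigma_0$. Then $f\in\mathcal C(\beta,L)$. Under $\mathbb Q_1$, let the $\xi_i$ have law $\lambda_1$ and let $\sigma=\sigma_0\theta_n$, with $\theta_n=1+t/\sqrt n$. Then $f\in\mathcal C(\beta',1)$ for large $n$, for any fixed $\beta'<\min(1,d\varepsilon)$. Honesty therefore applies under both mixtures.

*The likelihood ratio.* Write $p_\theta=p(\cdot/\theta)/\theta$. At isolated points the variables $Y_i/\sigma_0$ are independent, with density $a_n=p*\lambda_0$ under $\mathbb Q_0$ and $b_n=p_{\theta_n}*\lambda_1$ under $\mathbb Q_1$. We claim that

$$\sqrt n\big(\sqrt{b_n}-\sqrt{a_n}\big)\to\tfrac12g\sqrt p\quad\text{in }L^2(\mathbb R). \tag{5.3}$$

First, $\sqrt n(\sqrt{b_n}-\sqrt{p*\lambda_1})$ converges pointwise to $ts\sqrt p/2$, because the support of $\lambda_1$ shrinks to $0$. Convolution decreases the Hellinger distance, so its $L^2$-norm is at most

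$$\sqrt n\,\|\sqrt{p_{\theta_n}}-\sqrt p\|_2\le(1+o(1))\,\|ts\sqrt p/2\|_2.$$

The convergence therefore also holds in $L^2$.

Second, Taylor's formula with integral remainder, (P) and (5.2) give

$$\sqrt n\,\frac{p*(\lambda_1-\lambda_0)}{\sqrt p}\to\sum_{j=1}^k\frac{w_j}{j!}\,g_j\sqrt p\quad\text{in }L^2(\mathbb R).$$

To obtain $\sqrt n(\sqrt{p*\lambda_1}-\sqrt{a_n})$ we multiply by $\sqrt p/(\sqrt{p*\lambda_1}+\sqrt{a_n})$. This factor tends to $1/2$ pointwise, and it is bounded because $a_n\ge p/k$. Adding the two limits proves (5.3).

Let $v=\mathbb Eg^2(Z_1)$ and, for isolated points, $X_i=2(\sqrt{b_n/a_n}-1)(Y_i/\sigma_0)$. There are $n-o(n)$ such points. By (5.3), under $\mathbb Q_0$,

$$\sum_i\mathbb EX_i\to-\frac v4,\qquad \sum_i\mathbb EX_i^2\to v.$$

Lindeberg's condition also follows from (5.3) and $a_n\ge p/k$. Hence

$$2\sum_i\log\Big(1+\frac{X_i}2\Big)=\sum_iX_i-\frac14\sum_iX_i^2+o_{\mathbb Q_0}(1)\Rightarrow N\Big(-\frac v2,\,v\Big).$$

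At each of the other $o(n)$ points $f$ vanishes and the squared Hellinger distance is $O(1/n)$, so these points are negligible. Thus $\log(d\mathbb Q_1/d\mathbb Q_0)$, computed from the data, has the same limit. The two sequences of laws are mutually contiguous. By the Neyman–Pearson lemma, the error probabilities of any test between them sum to at least $2\Phi(-\sqrt v/2)-o(1)$.

*Conclusion.* Let $\sigma_-<\sigma_+$ be the two values of $\sigma$. Their difference exceeds $R/\sqrt n$. So $u_n-l_n<\sigma_+-\sigma_-$ with probability tending to one under $\mathbb Q_0$, and by contiguity also under $\mathbb Q_1$.

Consider the test that decides for $\sigma_+$ when $l_n>\sigma_-$. By honesty, each of its error probabilities is at most $\alpha/2+o(1)$. It follows that $\sqrt v\ge2z_{\alpha/2}$, that is,

$$|t|\,\Big\|s-\sum_{j=1}^kc_jg_j\Big\|_{L^2(p)}\ge2z_{\alpha/2}.$$

Let $|t|\downarrow R/\sigma_0$ and take the infimum over the dense set of vectors $c$ with $c_k\ne0$. This gives $R\sqrt{I_k}\ge2z_{\alpha/2}\sigma_0$. □

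*Proof of the second part of Theorem 2.4.* For normal $p$, use the same construction with $k=2$, $(c_1,c_2)=(0,1)$ and any $t<0$. Then $\lambda_0$ is the point mass at $0$, so $\mathbb Q_0$ is the law with $f_0=0$. Also $g=0$, so the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ tends to zero. An honest interval therefore contains $[\sigma_-,\sigma_+]$ with $\mathbb Q_0$-probability at least $1-\alpha-o(1)$. Since $\sqrt n(\sigma_+-\sigma_-)=\sigma_0|t|$ is arbitrary, $\sqrt n(u_n-l_n)$ is not bounded in probability. □
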